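# When Do Liquid Time-constant Networks Forget?

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of a liquid time-constant network (LTC) is bounded under any input, yet it may depend on its initial value forever. We ask how large the recurrent weights can be if the network is to forget that value under every input. Let $\kappa$ be the ratio of the longest to the shortest time-constant of a neuron. Under constant inputs, the stability threshold for the spectral norm is $4\kappa/(\kappa-1)$. We prove that under arbitrary inputs the threshold is exactly the reciprocal of a single-neuron gain, and we compute this gain to within 1%. The two thresholds agree up to a critical ratio between $3/2$ and $2$. For $\kappa\ge2$ the second is about $8/\sqrt{\kappa-1}$. Hence no positive bound on the spectral norm makes all LTCs forget, even when the input is a circle. If $N$ neurons share one leak time-constant, the threshold decays like $1/\log\min(N,\kappa)$. In contrast, if the matrix of absolute weights has spectral radius below $e$, the network forgets for every $\kappa$, and so does its fused discretization at every step size. The constant $e$ is optimal, although $4$ suffices for constant inputs.

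## 1 Introduction

Liquid time-constant networks (Hasani et al. 2021) are continuous-time recurrent models in which one gate controls both the target of a neuron and the speed at which the neuron approaches it. With the logistic function $\sigma$ as activation, neuron $i$ obeys

$$\dot x_i=-\Big[\frac1{\tau_i}+f_i\Big]x_i+f_iA_i,\qquad f_i=W_i\,\sigma\big((\gamma_r x+\gamma I(t)+\mu)_i\big),\tag{1}$$

where $\tau_i,W_i>0$ and $A_i\ne0$. Hasani et al. show that $x_i$ stays between $0$ and $A_i$, and that the time-constant stays in $[\tau_i/\kappa_i,\tau_i]$ with $\kappa_i=1+\tau_iW_i$. These bounds do not say whether the input determines the long-run response. This raises two questions. When does an LTC forget its initial state? And does letting the time-constant move change the answer?

Divide $x_i$ by $A_i$, and put $\Gamma=\gamma_r\operatorname{diag}(A)$ and $w_i=\kappa_i-1$. Eq. 1 becomes a system on the invariant cube $[0,1]^N$:

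$$\tau_i\dot x_i=-x_i+g_i(1-x_i),\qquad g_i=w_i\sigma(h_i),\qquad h=\Gamma x+b(t).\tag{2}$$

We call $b=\gamma I+\mu$ the *drive*. The network *forgets* if, for every continuous drive $b:[0,\infty)\to\mathbb R^N$, any two solutions in the cube approach each other. It *forgets exponentially* if

$$|x(t)-\tilde x(t)|\le Ce^{-\lambda t}|x(0)-\tilde x(0)|$$

with $C,\lambda>0$ independent of the drive. We write $\|\Gamma\|$ for the spectral norm, and $\rho(|\Gamma|)$ for the spectral radius of the matrix $(|\Gamma_{ij}|)$.

**Constant inputs.** Section 2 records the baseline. Under a constant drive, an LTC has the same stability threshold as a continuous-time recurrent network (CT-RNN) with fixed time-constants.

**An exact spectral-norm threshold.** Section 3 identifies the threshold under arbitrary drives. It equals the baseline while $\kappa$ is small, departs from it at a critical ratio, and then tends to zero.

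**A shared leak.** Section 4 shows that equal $\tau_i$ slow this decay from a power of $\kappa$ to a logarithm, but do not stop it.

**The constant $e$.** Section 5 gives a sharp condition that involves neither $\tau_i$ nor $W_i$.

**Why should the threshold move?** A gate that opens wide for a moment makes its neuron sample the other neurons and then hold the sample for a time $\tau_i$. A brief perturbation thus becomes a lasting one. By timing the gates, an input can make each neuron sample when the incoming perturbation is largest.

## 2 Stability under constant inputs

The steady-state response of neuron $i$ is

$$\phi_i(h_i)=\frac{g_i}{1+g_i}=\frac{w_i}{\kappa_i}\,\sigma(h_i+\ln\kappa_i).$$

Its largest slope is $S(\kappa_i)$, where

$$S(\kappa)=\frac{\kappa-1}{4\kappa}.$$

The CT-RNN $\tau_i\dot x_i=-x_i+\phi_i(h_i)$ has the same equilibria as the LTC. It differs only in that its time-constants are fixed.

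**Proposition 1.** *Let all $\kappa_i\le\kappa$, and suppose that $\|\Gamma\|<1/S(\kappa)$ or $\rho(|\Gamma|)<1/S(\kappa)$. Under each constant drive the LTC has exactly one equilibrium, which is locally exponentially stable. Under the second condition it attracts the whole cube. Under either condition the CT-RNN forgets exponentially. The constant $1/S(\kappa)$ cannot be increased.*

This follows from standard contraction arguments, given in Appendix S2.

## 3 The spectral-norm threshold of LTCs

An infinitesimal perturbation $\xi$ of a solution of Eq. 2 satisfies

$$\tau_i\dot\xi_i=-(1+g_i)\xi_i+(1-x_i)B_{w_i}(g_i)\,u_i,\qquad u=\Gamma\xi,\tag{3}$$

where $B_w(g)=g(1-g/w)$. Isolate one neuron, with $\tau=1$ and $w=\kappa-1$:

$$\dot x=-x+g(1-x),\qquad \dot\xi=-(1+g)\xi+(1-x)B_w(g)u,\qquad x(0)=\xi(0)=0.\tag{4}$$

Let $G(\kappa)$ be the least constant such that $\|\xi\|_{L^2[0,T]}\le G(\kappa)\|u\|_{L^2[0,T]}$ for all $T$, all $u$, and all measurable $g$ with values in $[0,w]$.

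We call a network *periodically unstable* if, under some smooth periodic drive, it has a periodic solution with a Floquet multiplier of modulus greater than $1$. Almost every solution then fails to converge to the periodic one (Lemma 1), so the network does not forget.

**Theorem 1.** *Let $\kappa>1$.*

*(a) Every LTC with all $\kappa_i\le\kappa$ and $\|\Gamma\|<1/G(\kappa)$ forgets exponentially.*

*(b) For every $c>1/G(\kappa)$, some LTC with all $\kappa_i=\kappa$ and $\|\Gamma\|<c$ is periodically unstable. Its input can be taken to be $I(t)=(\sin t,\cos t)$.*

Part (a) is a small-gain argument. The difficulty in (b) is that a neuron which amplifies a perturbation also changes its shape, and a constant matrix has to restore that shape with almost no loss. Appendix S3 uses time-shifted copies of a neuron to correct phases, and time-compressed copies to balance the energy at each frequency.

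### 3.1 Computing the gain

**Theorem 2.** *Define*

$$G_0(\kappa)=\begin{cases}\dfrac{\kappa-1}{4\kappa},&1<\kappa\le2,\\[2mm]\dfrac{\sqrt{\kappa-1}}8,&\kappa\ge2.\end{cases}$$

*Then $G_0(\kappa)\le G(\kappa)\le1.01\,G_0(\kappa)$ for every $\kappa>1$. Moreover, there is a critical ratio $\kappa_*\in[3/2,2]$ such that $G(\kappa)=S(\kappa)$ for $\kappa\le\kappa_*$ and $G(\kappa)>S(\kappa)$ for $\kappa>\kappa_*$.*

For $\kappa>2$, the lower bound comes from a gate that switches rapidly between closed and one-third open. The upper bounds come from a storage function whose weight depends logarithmically on $1-x$. See Appendix S4.

## 4 LTCs with a shared leak time-constant

The networks of Theorem 1(b) use many different $\tau_i$. Let $c(N,\kappa)$ be the supremum of those $c$ for which every $N$-neuron LTC with $\tau_1=\dots=\tau_N$, all $\kappa_i\le\kappa$, and $\|\Gamma\|<c$ forgets.

**Theorem 3.** *With $n=\min(N,\kappa)$,*

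$$\frac1{12\log_2n+30}\le c(N,\kappa)\le\frac{\pi e+o(1)}{\ln n}.$$

*The lower bound holds for all $N$ and $\kappa$, with exponential forgetting. The upper bound holds as $n\to\infty$.*

The lower bound uses the Rademacher–Menshov argument to limit what neurons can gain by sampling at different times. For the upper bound, a pulse travels around a ring coupled by the discrete Hilbert transform. See Appendix S5.

## 5 A threshold independent of the time-constants

LTCs are often run with the fused solver of Hasani et al. In our variables, its step is

$$x_i\leftarrow\frac{x_i+\delta_ig_i}{1+\delta_i(1+g_i)},\qquad\delta_i=\Delta t/\tau_i,\tag{5}$$

where $g_i$ is evaluated at the old state.

**Theorem 4.** *(a) If $\rho(|\Gamma|)<e$, the LTC forgets exponentially, with constants depending only on $\Gamma$ and $\max_i\tau_i$. So does Eq. 5 for every $\Delta t>0$, with constants depending also on $\Delta t$.*

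*(b) Consider a directed ring of $n\ge2$ neurons with all weights equal to $c>0$. If $c^n>4e^{n-1}$, the ring is periodically unstable for suitable $\tau_i$ and all sufficiently large $\kappa_i$.*

The ring has $\rho(|\Gamma|)=c$, and $(4e^{n-1})^{1/n}\to e$, so the constant in (a) is optimal. The two constants have a simple origin. At rest, the sensitivity of a neuron is at most $x(1-x)\le1/4$. In motion, it is at most $-(1-x)\ln(1-x)\le1/e$, and a short pulse nearly attains this. See Appendix S6.

### 5.1 Discussion of the thresholds

**I)** A time-constant that varies by a factor of at most $3/2$ leaves the spectral-norm threshold unchanged. One that varies by a factor above $2$ lowers it. At $\kappa=101$, the threshold drops from $4.04$ to between $0.79$ and $0.80$.

**II)** Tests with constant inputs cannot certify an LTC. A two-neuron ring with weights $3.3$ converges globally under every constant drive. It can still be periodically unstable, because $3.3^2>4e$.

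**III)** Spectral normalization guarantees nothing uniformly in size unless the products $\tau_iW_i$ are also bounded. The constraints $\sum_j|(\gamma_r)_{ij}A_j|<e$, one for each neuron $i$, guarantee forgetting and leave $\tau$, $W$, $\gamma$ and $\mu$ free.

**IV)** After adding a feed-forward input layer, every counterexample above can be driven by a circle. This increases neither $\|\Gamma\|$ nor $\rho(|\Gamma|)$ (Lemma 2).

## 6 Related Works

**Forgetting in recurrent networks.** Forgetting is a form of the echo state property, for which Jaeger (2001) gave the spectral-norm condition. For fixed time-constants, sharp contraction conditions are due to Davydov, Proskurnikov, and Bullo (2025) and Gokhale et al. (2026). For gated networks, sufficient conditions were obtained by Miller and Hardt (2019), Bonassi, Farina, and Scattolini (2021), and De Carli et al. (2026). These works bound each gate by its extreme values. Applied to Eq. 3, that method gives $4/(\kappa-1)$ for either measure of the weights, and leaves open whether the decay in $\kappa$ is real. Our results show that it is real for $\|\Gamma\|$, at a slower rate, and absent for $\rho(|\Gamma|)$. We know of no earlier sharp threshold for LTCs.

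**Small gain and its converses.** Our sufficiency proofs use small-gain reasoning (Zames 1966; Dashkovskiy, Rüffer, and Wirth 2007), storage functions (Willems 1972), and an argument of Datko (1972). Known converses close the loop with a freely chosen dynamical operator (Shamma 1994; Khong and van der Schaft 2018). The idea that time variation can move energy between frequencies comes from that literature. In Theorem 1(b), the loop may contain only a constant matrix and more LTC neurons.

**Instability caused by timing.** Nikolaev, Rahi, and Sontag (2018) give biomolecular models that converge under constant inputs but fail to entrain to periodic ones. The quantity $\rho(|\Gamma|)$ governs asynchronous linear iterations (Chazan and Miranker 1969). The logarithm in Theorem 3 is that of triangular truncation (Kwapień and Pełczyński 1970), which Oswald (1994) also found in successive over-relaxation.

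## 7 Conclusions, Scope and Limitations

The range of the liquid time-constant determines how much recurrent coupling an LTC tolerates in spectral norm. For absolute weights, the whole cost is the change from $4$ to $e$.

**Undetermined constants.** We have not found $\kappa_*$, the last 1% of $G$ above $\kappa_*$, or the leading constant in Theorem 3.

**Worst-case guarantees.** The thresholds range over all weights and drives, and the networks of Theorem 1(b) are large. We ran no experiments and make no claim about how often trained networks fail to forget.

**Other variants.** We treat one logistic gate and one reversal potential $A_i$ per neuron. Models with a separate gate on each synapse are not covered. Theorems 1–3 concern the differential equation only.

---

# Supplementary Materials

## S1 Preliminaries

The cube is convex and invariant. To prove exponential forgetting, it therefore suffices to prove uniform exponential decay in Eq. 3 and integrate along a segment of initial states.

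We use three standard facts.

- If $\rho(|\Gamma|)<r$, there is a positive vector $p$ with $|\Gamma|p\le rp$. One choice is $p=\sum_{k\ge0}r^{-k}|\Gamma|^k\mathbf 1$.
- If compact operators converge in norm, every nonzero eigenvalue of the limit is a limit of their eigenvalues (Kato 1966, IV.3.5).
- Suppose a smooth diffeomorphism of $\mathbb R^N$ has a fixed point at which its derivative has an eigenvalue of modulus above $1$. Then all points whose forward orbits stay in a sufficiently small neighborhood of it lie on one $C^1$ disc of dimension below $N$ (Shub 1987, Theorem III.7).

**Lemma 1.** *Let $g_i$ be measurable functions with a common period and values in $[0,w_i]$. Let $x_i$ be the periodic solution of $\tau_i\dot x_i=-x_i+g_i(1-x_i)$. If Eq. 3 with these coefficients has a Floquet multiplier of modulus above $1$, the network is periodically unstable. The initial states attracted to a periodic solution with such a multiplier form a null set.*

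*Proof.* The periodic states and the monodromy matrix depend continuously on $g$ in $L^1$. We may therefore take each $g_i$ smooth, with values in $(0,w_i)$. Then $x$ solves Eq. 2 under the drive

$$b_i=\sigma^{-1}(g_i/w_i)-(\Gamma x)_i.$$

The vector field grows at most linearly, so the period map is a diffeomorphism of $\mathbb R^N$. Each attracted point lies in one of the countably many preimages of the disc described above. ∎

**Lemma 2.** *Suppose an LTC is periodically unstable with period $2\pi$. One can add neurons, with any prescribed $\tau$ and $w$, so that the enlarged LTC is periodically unstable under a drive $\gamma(\sin t,\cos t)^\top+\mu$. Neither $\|\Gamma\|$ nor $\rho(|\Gamma|)$ increases.*

Any period becomes $2\pi$ when all $\tau_i$ are multiplied by a suitable common factor.

*Proof.* Keep the gates fixed, replace $\Gamma$ by $s\Gamma$, and adjust the drive $b$ as in Lemma 1. The monodromy matrix $P_s$ is analytic in $s$, and $\det(I-P_0)\ne0$. Hence we can choose $s<1$ close to $1$ such that $P_s$ has spectral radius above $1$ and does not have the eigenvalue $1$. By the implicit function theorem, every $2\pi$-periodic drive uniformly close to $b$ also has an unstable periodic solution.

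Consider a neuron with no incoming recurrent weights and with drive $\cos(t-\vartheta)+\mu$. As $\mu\to-\infty$, its periodic state divided by $we^\mu$ converges uniformly to $z(t-\vartheta)$, where $z$ is the periodic solution of $\tau\dot z=-z+e^{\cos t}$. All Fourier coefficients of $e^{\cos t}$ are positive, so none of those of $z$ vanishes. The translates of $z$ therefore span a dense subspace of the continuous periodic functions.

It follows that $b$ is uniformly approximated by $Ey(t)$, where $E$ is a matrix and $y$ is the periodic state of finitely many such neurons. Replace each of them by $m$ copies, and replace $E$ by $m^{-1}[E\ \cdots\ E]$, whose norm is $\|E\|/\sqrt m$.

The enlarged weight matrix is block triangular, with diagonal blocks $s\Gamma$ and $0$. Its norm is at most $s\|\Gamma\|+\|E\|/\sqrt m\le\|\Gamma\|$ for large $m$. Its monodromy matrix is also block triangular, so it retains the unstable multiplier. ∎

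## S2 Proof of Proposition 1

Write $S=S(\kappa)$. Eq. 2 reads $\tau_i\dot x_i=(1+g_i)(\phi_i(h_i)-x_i)$, with $0<\phi_i'\le S$.

If $S\|\Gamma\|<1$, the map $x\mapsto\phi(\Gamma x+b)$ is a Euclidean contraction, so the equilibrium $x^*$ is unique. The Jacobian there is $D(-I+\Phi\Gamma)$, where $D$ is positive diagonal and $\|\Phi\|\le S$. Thus $\xi^\top D^{-1}\xi$ is a strict Lyapunov function for the linearization.

If $|\Gamma|p\le rp$ with $Sr<1$, the same map contracts the norm $\max_i|x_i|/p_i$. At an index attaining the maximum, the differential equation shows that $\max_i|x_i-x_i^*|/p_i$ decays at rate at least $(1-Sr)/\tau_{\max}$.

A linearized CT-RNN neuron, $\tau\dot\xi=-\xi+\phi'(h)u$, has $L^2$ and $L^\infty$ gains at most $S$. The proofs of Theorems 1(a) and 4(a) below apply with $S$ in place of $G$ and $1/e$.

Finally, a single neuron with $\kappa_1=\kappa$ and self-weight above $1/S$ has three equilibria for a suitable constant drive. ∎

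## S3 Proof of Theorem 1

The map $u\mapsto\xi$ in Eq. 4 has the nonnegative kernel

$$k(t,s)=\exp\Big(-\int_s^t(1+g)\Big)\,(1-x(s))\,B_w(g(s))\le\frac w4e^{-(t-s)},\qquad s\le t.\tag{S1}$$

In particular, $G=G(\kappa)$ is finite. The kernel decreases when $x(0)$ increases or $w$ decreases, and rescaling time leaves the gain unchanged. So $G$ bounds the gain of every neuron with $\kappa_i\le\kappa$, from every initial state $x_i\in[0,1]$.

### Part (a)

On $[t_0,T]$, split each $\xi_i$ into its free and forced responses. This gives

$$\|\xi\|_{L^2}\le\sqrt{\tau_{\max}/2}\,|\xi(t_0)|+G\|\Gamma\|\,\|\xi\|_{L^2}.$$

Hence $E(t)=\int_t^\infty|\xi|^2$ satisfies $E(t)\le C|\xi(t)|^2=-C\dot E(t)$, with $C$ independent of the drive and the solution. It follows that $E(t)\le Ce^{-t/C}|\xi(0)|^2$.

The coefficient matrix of Eq. 3 has norm at most some $\Lambda$, also independent of the drive and the solution. Thus $|\xi(s)|\ge e^{-\Lambda(s-t)}|\xi(t)|$ for $s\ge t$, and so $|\xi(t)|^2\le2\Lambda E(t)$. This proves uniform exponential decay.

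### Part (b)

Fix $G_1$ with $1/c<G_1<G$. A *profile* is a pair $(\tau,g)$, where $\tau>0$ and $g$ is smooth and $2\pi$-periodic with values in $(0,w)$. It determines a periodic state $x$. It also determines a compact operator $\mathcal K$ on $L^2(\mathbb R/2\pi\mathbb Z)$, which maps $u$ to the periodic solution of

$$\tau\dot\xi=-(1+g)\xi+(1-x)B_w(g)u.$$

We write $\hat u(n)=\frac1{2\pi}\int_0^{2\pi}u\,e^{-int}dt$.

**Step 1: an amplifying profile.** We find a profile, an integer $L\ge2$, and a real trigonometric polynomial $u$ of mean zero and degree at most $L$, such that $\xi=\mathcal Ku$ satisfies

$$\sum_{n=1}^L|\hat u(n)|^2=1,\qquad X:=G_1^{-2}\sum_{n=1}^L|\hat\xi(n)|^2>1.\tag{S2}$$

Choose $G_2\in(G_1,G)$, and choose $T,g,u$ in Eq. 4 with $\|\xi\|>G_2\|u\|$. Since the kernel is nonnegative, we may take $u\ge0$. Extend $g$ and $u$ by zero to $[0,P]$, and then periodically.

The periodic solutions have $x(0)\le e^{-(P-T)}$ and $\xi(0)\ge0$. For large $P$, they therefore still satisfy $\|\xi\|_{L^2[0,P]}>G_2\|u\|_{L^2[0,P]}$.

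By Eq. S1, the periodic response operator has norm at most $w/4$ on both $L^1$ and $L^2$. The mean of a function $v$, viewed as a constant function, has $L^2$ norm at most $\|v\|_{L^1}/\sqrt P$. Removing the mean from the input and then from the output thus changes both norms by $O(P^{-1/2})$. Fix $P$ so large that their ratio still exceeds $G_1$.

This strict inequality survives when $g$ is approximated in $L^1$ by a smooth function with values in $(0,w)$. It also survives when the Fourier series of the input, and then of the output, are truncated at high order. Rescaling time and amplitude gives Eq. S2.

**Step 2: balancing most frequencies.** For a finite list of profiles, with inputs $u_\alpha$ and outputs $\xi_\alpha$, put

$$D(n)=\sum_\alpha|\hat u_\alpha(n)|^2,\qquad Y(n)=G_1^{-2}\sum_\alpha|\hat\xi_\alpha(n)|^2\qquad(n\ge1).$$

Our aim is a list with $D(n)\le Y(n)$ for all $n$.

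For an integer $r\ge1$, the profile $(\tau/r,g(r\,\cdot))$ maps $u(r\,\cdot)$ to $\xi(r\,\cdot)$. Take one such copy for each $r$ in

$$F=\Big\{\prod_{p\le L,\ p\text{ prime}}p^{e_p}:0\le e_p<R\Big\}.$$

Let $F^\circ$ consist of those $n$ for which $n/k\in F$ for every $k\in\{1,\dots,L\}$. Every element of $F$ with all exponents at least $\log_2L$ belongs to $F^\circ$. Hence $|F^\circ|/|F|\to1$ as $R\to\infty$.

By Eq. S2, $D(n)=1$ and $Y(n)\ge X$ on $F^\circ$. Also $\sum_nD(n)=|F|$, so

$$\sum_{k\notin F^\circ}D(k)=|F|-|F^\circ|.$$

**Step 3: balancing the remaining frequencies.** Let $n,k\ge1$ and $S=S(\kappa)$. The function $\phi'$ maps a half-line diffeomorphically onto $(0,S)$. So there is a smooth periodic $h$ with

$$\phi'(h(t))=\tfrac S4\big(2+\cos((n+k)t)\big).$$

Use the profile $(\tau,w\sigma(h))$ and the input $2\cos nt$. As $\tau\to0$, the output converges uniformly to

$$2\phi'(h(t))\cos nt=\tfrac S4\big(4\cos nt+\cos kt+\cos((2n+k)t)\big).$$

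For small $\tau$, its $k$-th Fourier coefficient has modulus at least $S/9$.

Put $\eta=(S/(9G_1))^2$, which does not depend on $n$, $k$ or $R$. Appending this profile with input $2\sqrt d\cos nt$ adds $d$ to $D(n)$ and changes no other value of $D$. It adds at least $\eta d$ to $Y(k)$.

Do this for each $n\in F^\circ$ and each of the finitely many $k\notin F^\circ$ with $D(k)>0$, taking $d=D(k)/(\eta|F^\circ|)$. Afterwards $Y\ge D$ outside $F^\circ$. On $F^\circ$, for large $R$,

$$D(n)=1+\frac{|F|-|F^\circ|}{\eta|F^\circ|}\le X\le Y(n).$$

Collect the inputs and outputs into vector functions $\mathbf u$ and $\boldsymbol\xi$. They are real and $\mathbf u$ has mean zero, so

$$|\hat{\mathbf u}(n)|\le G_1^{-1}|\hat{\boldsymbol\xi}(n)|\qquad\text{for all }n\in\mathbb Z.\tag{S3}$$

**Step 4: the weight matrix.** Define matrices

$$C(n)=\hat{\mathbf u}(n)\,\hat{\boldsymbol\xi}(n)^*/|\hat{\boldsymbol\xi}(n)|^2,$$

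with $C(n)=0$ when $\hat{\mathbf u}(n)=0$. By Eq. S3, $\|C(n)\|\le1/G_1$. Let $\mathcal C$ be the Fourier multiplier with this symbol, and now let $\mathcal K=\operatorname{diag}(\mathcal K_\alpha)$. Then $\mathcal C\mathcal K\mathbf u=\mathbf u$.

For odd $m$, let $\mathcal C_m$ be the multiplier whose symbol is $m$-periodic and equals $C(n)$ for $|n|<m/2$. By discrete Fourier inversion, there are matrices $C_j$ with

$$(\mathcal C_mv)(t)=\sum_{j\in\mathbb Z/m\mathbb Z}C_j\,v(t+2\pi j/m).$$

The operators $\mathcal C_m$ are uniformly bounded and converge strongly to $\mathcal C$.

Define $\mathcal K^\varepsilon$ like $\mathcal K$, but with the damping $1+g_\alpha$ of $\xi_\alpha$ replaced by $1+g_\alpha+\varepsilon\tau_\alpha$. Then $\mathcal K^\varepsilon\to\mathcal K$ in norm. As $\mathcal K$ is compact, $\mathcal C_m\mathcal K^\varepsilon\to\mathcal C\mathcal K$ in norm when $m\to\infty$ and $\varepsilon\downarrow0$.

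Since $cG_1>1$, we can fix $m$ and $\varepsilon>0$ such that $\mathcal C_m\mathcal K^\varepsilon$ has an eigenvalue $\lambda$ with $|\lambda|>1/(cG_1)$. Let $v$ be an eigenfunction, and put $z=\mathcal K^\varepsilon v$. Then $\mathcal C_mz=\lambda v$, and $z\neq0$.

Give neuron $(\alpha,j)$ the profile $(\tau_\alpha,g_\alpha(\cdot+2\pi j/m))$, and set

$$\Gamma_{(\alpha,j),(\alpha',j')}=\lambda^{-1}(C_{j'-j})_{\alpha\alpha'}.$$

This matrix is block circulant, so $\|\Gamma\|\le\max_n\|C(n)\|/|\lambda|<c$. Substitution shows that

$$\xi_{\alpha,j}(t)=e^{\varepsilon t}z_\alpha(t+2\pi j/m)$$

solves Eq. 3. Its Floquet multiplier is $e^{2\pi\varepsilon}>1$.

To obtain real weights, duplicate every neuron and use

$$\begin{pmatrix}\operatorname{Re}\Gamma&-\operatorname{Im}\Gamma\\ \operatorname{Im}\Gamma&\operatorname{Re}\Gamma\end{pmatrix}.$$

This matrix has the same norm and admits the solution $(\operatorname{Re}\xi,\operatorname{Im}\xi)$. Lemmas 1 and 2 complete the proof. ∎

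## S4 Proof of Theorem 2

Put $w=\kappa-1$, $S=S(\kappa)$, $\theta=\frac{\kappa-1}{\kappa+1}$ and $a=\frac{1+g}{1+\theta}$. Comparing zeros and leading coefficients gives

$$B_w(g)=S(1+\theta)^2\,b_\theta(a),\qquad b_\theta(a)=a^2-\frac{(a-1)^2}{\theta^2},\qquad\frac1{1+\theta}\le a\le\frac1{1-\theta}.\tag{S4}$$

In the variables $v=1/(1-x)\in[1,\kappa]$ and $\zeta=v\xi$, Eq. 4 becomes

$$\dot v=v(1+g-v),\qquad\dot\zeta=-v\zeta+B_w(g)u.\tag{S5}$$

**Lower bounds.** With $g\equiv\theta$ and $u\equiv1$, we have $\xi(t)\to B_w(\theta)/(1+\theta)^2=S$. Hence $G\ge S$.

For $w\ge1$, let $\chi_n$ be the indicator of $\{t:nt\bmod1<1/w\}$, and take $g=w\chi_n/3$ and $u=\chi_n$. As $n\to\infty$, the functions $g$, $B_w(g)u$ and $u^2$ converge weakly to $1/3$, $2/9$ and $1/w$. By variation of constants, the solutions converge uniformly on $[0,T]$ to those of the averaged equations. The averaged solutions tend to $x=1/4$ and $\xi=1/8$. Letting $T\to\infty$ gives $G\ge\sqrt w/8$.

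**A linear majorant.** There are $C>0$ and $\beta\in(0,1]$ such that

$$B_w(g)^2\le C(1+g-\beta)\ \text{ on }[0,w],\qquad\frac C{\beta^3}=\frac{256}{27}G_0^2.\tag{S6}$$

For $\kappa\ge2$, use $g(1-g/w)^2\le4w/27$, and take $C=4w/27$ and $\beta=1$.

For $\kappa\le2$ we have $\theta\le1/3$ and $a\in[3/4,3/2]$. Therefore

$$0\le b_\theta(a)\le b_{1/3}(a)=(4a-3)(3-2a).$$

The AM–GM inequality gives $(4a-3)(3-2a)^2\le1$, so $b_\theta(a)^2\le4a-3$. By Eq. S4 we may take $C=4S^2(1+\theta)^3$ and $\beta=\frac34(1+\theta)$.

**Lemma 3.** *Let $K>0$ and $m(r)=K\ln r+k_0$. Suppose that, for $1/\beta<r\le\kappa/\beta$,*

$$m(r)>0\quad\text{and}\quad K(r-1)-2r\,m(r)+m(r)^2/r^2\le0.\tag{S7}$$

*Then $G^2\le\frac{256}{27K}G_0^2$.*

*Proof.* First take $x(0)>0$ small, so that $1<v\le\kappa$ throughout. Put

$$r=v/\beta,\qquad M=\beta^3m(r),\qquad V=\zeta^2/M,\qquad\bar G^2=C/(K\beta^3).$$

By Eq. S5, $\dot M=K\beta^3(1+g-v)$. Maximizing over $u$ and then using Eq. S6,

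$$\begin{aligned}\dot V+\xi^2-\bar G^2u^2&\le\frac{\zeta^2}{M^2}\Big[\frac{B_w(g)^2}{\bar G^2}-\dot M-2vM+\frac{M^2}{v^2}\Big]\\&\le\frac{\beta^4\zeta^2}{M^2}\Big[K(r-1)-2rm+\frac{m^2}{r^2}\Big]\le0.\end{aligned}$$

Integrate, using $V(0)=0\le V(T)$, and let $x(0)\to0$. ∎

**The bound $1.01\,G_0$.** Take $k_0=0$ and write $s=\ln r>0$. Eq. S7 is equivalent to $K\le Q(s)$, where

$$Q(s)=\frac{(2s-1)e^{3s}+e^{2s}}{s^2}=\sum_{j\ge1}\frac{(2j-3)3^{j-1}+2^j}{j!}\,s^{j-2}.$$

All coefficients are positive, so

$$Q(s)\ge\frac1s+\frac72+\frac{35}6s+\frac{151}{24}s^2+\frac{599}{120}s^3+\frac{2251}{720}s^4.$$

For $s>0$, the polynomial part lies above its tangent at $s=0.3$, and hence above $2.588+11.29s$. Thus $Q(s)\ge2.588+2\sqrt{11.29}>9.3$. Lemma 3 with $K=9.3$ gives $G^2\le1.02\,G_0^2$, so $G\le1.01\,G_0$.

**Equality for $\kappa\le3/2$.** Here $\theta\le1/5$, so $y=3r/4=v/(1+\theta)$ lies in $[5/6,5/4]$. Take $K=256/27$ and $m=\frac{64}{27}(1+4\ln y)$, which is positive on this range. The second condition in Eq. S7 rearranges to

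$$|1+4\ln y-y^3|\le|y-1|\;y\sqrt{y^2+2y+3}.$$

The function $1+4\ln y-y^3$ is concave and vanishes at $1$, so its quotient by $y-1$ is decreasing. Evaluating at the endpoints shows that this quotient lies in $[-0.25,1.85]$. Meanwhile $y\sqrt{y^2+2y+3}>1.92$ for $y\ge5/6$. Lemma 3 now gives $G\le G_0=S$.

**The critical ratio.** Use the time variable $(1+\theta)t$, and again put $y=v/(1+\theta)$. Then $\dot y=y(a-y)$ and $y(0)=1/(1+\theta)$. The kernel of $u\mapsto\xi/S$ is

$$\exp\Big(-\int_s^ta\Big)\,\frac{b_\theta(a(s))}{y(s)}.$$

Increasing $\theta$ enlarges the admissible range of $a$, increases $b_\theta$, and decreases $y$. Hence $G/S$ is nondecreasing in $\kappa$.

For fixed $g/w$, $u$ and $T$, the ratio $\|\xi\|/\|u\|$ is continuous in $\kappa$. So $G$ is lower semicontinuous, and the set where $G=S$ is closed in $(1,\infty)$. This set contains $(1,3/2]$. It contains no $\kappa>2$, because there $\sqrt{\kappa-1}/8>S$. It therefore equals $(1,\kappa_*]$ for some $\kappa_*\in[3/2,2]$. ∎

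## S5 Proof of Theorem 3

Rescale time so that all $\tau_i=1$.

**Lower bound.** Let $\ell=1+\lceil\log_2n\rceil$. If $\|\Gamma\|\le1/(12\log_2n+30)$, then $(2\ell+1)\|\Gamma\|\le1/6$.

On $J=[t_0,t_0+1]$, define measures $d\nu_i=(1-x_i)B_{w_i}(g_i)\,dt$. Each has density at most $\kappa/4$. Each has mass at most $2$, since $(1-x_i)g_i=\dot x_i+x_i$. For a solution of Eq. 3, put

$$Z_i=\int_J|(\Gamma\xi)_i|\,d\nu_i,\qquad V_i=|\xi_i(t_0)|+\int_J|\dot\xi_i|\,dt.$$

Integrating the differential inequality for $|\xi_i|$ gives $\int_J(1+g_i)|\xi_i|\le|\xi_i(t_0)|+Z_i$. Therefore, for $t\in J$,

$$V_i\le2|\xi_i(t_0)|+2Z_i,\qquad|\xi_i(t)|\le e^{-(t-t_0)}|\xi_i(t_0)|+Z_i.\tag{S8}$$

We claim that, in the Euclidean norm,

$$|Z|\le(2\ell+1)\|\Gamma\|\,|V|.\tag{S9}$$

For fixed $\nu_i$, the quantity $|Z|$ is a seminorm of the path $\xi$. Each $\xi_j$ is an average of step functions $\pm V_j\mathbf 1_{t\ge t_j}$ with $t_j\in[t_0,t_0+1)$. By convexity, it suffices to prove Eq. S9 when every $\xi_j$ is such a step.

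Suppose first that the $t_j$ take at most $2^{\ell-1}$ values. Order these values and group them into dyadic blocks. Each set $\{j:t_j\le t\}$ is then a disjoint union of at most one block from each of $\ell$ levels. Let $V^Q$ be the signed vector $(\pm V_j)$ restricted to a block $Q$. Within one level,

$$\sum_i\max_Q|(\Gamma V^Q)_i|^2\le\sum_Q|\Gamma V^Q|^2\le\|\Gamma\|^2|V|^2.$$

Summing over levels and using $\nu_i(J)\le2$ gives $|Z|\le2\ell\|\Gamma\||V|$. This settles the case $n=N$.

If $n=\kappa$, round each $t_j$ down to a grid of $2^{\ell-1}\ge\kappa$ equally spaced points. The resulting error $\xi^{\rm err}$ has $L^2$ norm at most $|V|/\sqrt\kappa$. By Cauchy–Schwarz, its seminorm is at most

$$\sqrt{\kappa/2}\,\|\Gamma\xi^{\rm err}\|_{L^2}\le\|\Gamma\||V|.$$

This proves Eq. S9.

Eqs. S8 and S9 give $|Z|\le\frac13|\xi(t_0)|+\frac13|Z|$, so $|Z|\le\frac12|\xi(t_0)|$. Hence $|\xi|\le\frac32|\xi(t_0)|$ on $J$, and

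$$|\xi(t_0+1)|\le\Big(\frac1e+\frac12\Big)|\xi(t_0)|.$$

The factor is below $1$, so the network forgets exponentially.

**Upper bound.** Fix $c_1>\pi e$. Use $m=\lfloor n\rfloor$ neurons with $\kappa_i=\kappa$, indexed modulo $m$, and leave any other neurons disconnected. Put $c=c_1/\ln m$ and

$$\Gamma_{ii}=0,\qquad\Gamma_{i,i-j}=\Gamma_j:=\frac cm\cot\frac{\pi j}m\quad(1\le j<m).$$

This circulant matrix has the eigenvalue $0$ and eigenvalues of modulus $c|1-2l/m|$ for $1\le l<m$. Thus $\|\Gamma\|<c$.

Fix a period $T>2$ and divide time into slots of length $d=T/m$. In slot $k$, neuron $k\bmod m$ has gate $1/d$ and all other gates are zero. Since $w\ge m-1$, we have $1/(dw)\le2/T<1$, so these gates are admissible.

The periodic state of a neuron is at most $e^{-T/2}$ at the start of its slot. At time $s$ into the slot, it therefore satisfies $1-x\ge(1-e^{-T/2})e^{-s/d}$.

The quantity $e^t\xi_i(t)$ changes only during the slots of neuron $i$. Let $z_k$ be its value at the end of slot $k$, for $i=k\bmod m$. Eq. 3 gives the exact recurrence

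$$z_k=e^{-1}z_{k-m}+\alpha\sum_{j=1}^{m-1}\Gamma_jz_{k-j},$$

where

$$\alpha=\int_0^de^{-(d-s)/d}(1-x)B_w(1/d)\,ds\ge\frac{(1-e^{-T/2})(1-2/T)}e.$$

The sequence $z_k=\lambda^k$ is a solution when

$$\Psi(\lambda):=e^{-1}\lambda^{-m}+\alpha\sum_j\Gamma_j\lambda^{-j}=1,$$

and its Floquet multiplier is $\lambda^me^{-T}$.

Pair $j$ with $m-j$, and use $m^{-1}\cot(\pi j/m)=1/(\pi j)+O(1/m)$ for $j<m/2$. This gives

$$\sum_j\Gamma_je^{-jd}=c\Big(\frac{1-e^{-T}}\pi\ln m+O(T)\Big).$$

Since $c_1>\pi e$, we can fix $T$ so large that $\Psi(e^d)>1$ for all large $m$. As $\Psi(\lambda)\to0$ when $\lambda\to\infty$, there is a root $\lambda>e^d$, whose multiplier exceeds $1$. Lemma 1 applies. ∎

## S6 Proof of Theorem 4

**Part (a).** Let $H(y)=-y\ln y$. This function is concave on $[0,1]$, with values in $[0,1/e]$. Since $\ln y\le y-1$,

$$(1-y)(1+\ln y)\le H(y).\tag{S10}$$

For one neuron, $y=1-x$ satisfies $\tau\dot y=1-y-gy$. Eq. S10 gives

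$$\tau\frac d{dt}H(y)=-(1+\ln y)(1-y-gy)\ge-(1+g)H(y)+gy.$$

Compare this with Eq. 3, using $0\le B_w(g)\le g$. If $|u|\le U$ on $[t_0,t]$, then

$$|\xi(t)|\le e^{-(t-t_0)/\tau}|\xi(t_0)|+U\,H(y(t))\le e^{-(t-t_0)/\tau}|\xi(t_0)|+U/e.\tag{S11}$$

Choose $r<e$ and $p>0$ with $|\Gamma|p\le rp$, and let $R(t)=\max_i|\xi_i(t)|/p_i$. By Eq. S11,

$$R(t)\le e^{-(t-t_0)/\tau_{\max}}R(t_0)+\frac re\sup_{[t_0,t]}R.$$

Taking $t_0=0$ shows that $R\le R(0)/(1-r/e)$. Then $\bar R(t)=\sup_{s\ge t}R(s)$ satisfies

$$\bar R(t+T)\le\big(e^{-T/\tau_{\max}}+r/e\big)\bar R(t).$$

For large $T$ the factor is below $1$, which proves exponential decay.

For the fused solver, write $y_+$ and $\xi_+$ for the values after one step. Eq. 5 gives $y_+>0$ and

$$y-y_+=\delta gy_+-\delta(1-y_+),\qquad(1+\delta+\delta g)\,\xi_+=\xi+\delta y_+B_w(g)u.$$

The tangent inequality for $H$ at $y_+$, together with Eq. S10, yields

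$$H(y)+\delta gy_+\le(1+\delta+\delta g)H(y_+).$$

By induction, $|\xi_k|\le(1+\delta)^{-k}|\xi_0|+UH(y_k)$ after $k$ steps with $|u|\le U$. This replaces Eq. S11, and the rest of the argument is unchanged.

**Part (b).** Let $\Gamma_{i,i-1}=c$, with indices modulo $n$. Take period $1$ and put $q_i=e^{-1/\tau_i}$. Each period starts with $n$ consecutive slots of length $d$, assigned to neurons $2,3,\dots,n,1$ in that order. Neuron $i$ has gate $\tau_is_i/d$ in its slot and zero elsewhere, where $s_i>0$.

For the moment, replace $B_w(g)$ by $g$ in Eq. 3. The leak contributes only $O(d)$ during the slots. As $d\to0$, the slot of neuron $i$ therefore acts through

$$\frac{dy}{ds}=-y,\qquad\frac{d\xi_i}{ds}=-\xi_i+cy\,\xi_{i-1},\qquad0\le s\le s_i,$$

where $y=1-x_i$ and $\xi_{i-1}$ is constant. Its effect is

$$\xi_i\leftarrow e^{-s_i}\xi_i+c\,s_iy_i\,\xi_{i-1}.$$

Here $y_i$ is the value of $1-x_i$ after the slot. By periodicity, $y_i=e^{-s_i}\big(1-q_i(1-y_i)\big)$.

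The limiting monodromy matrix is nonnegative. Its spectral radius is thus at least its $(1,1)$ entry, which equals

$$q_1\Big(e^{-s_1}+c^n\prod_is_iy_i\Big).$$

For $i\ge2$, take $s_i=1$ and let $q_i\to0$, so that $s_iy_i\to1/e$. For the first neuron take $s_1=\varepsilon$ and $q_1=e^{-\varepsilon}$, so that $y_1=1/(1+e^\varepsilon)$. The entry tends to

$$1+\varepsilon\Big(\tfrac12c^ne^{1-n}-2\Big)+O(\varepsilon^2).$$

If $c^n>4e^{n-1}$, this exceeds $1$ for small $\varepsilon$.

Fix such an $\varepsilon$, then small $q_2,\dots,q_n$, and then a small $d$, keeping the spectral radius above $1$. The gates are now fixed and bounded. For all large $w_i$ they are admissible, and $B_{w_i}(g_i)$ is uniformly close to $g_i$. The spectral radius therefore remains above $1$, and Lemma 1 applies. ∎
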